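\documentclass{amsart}
\usepackage{amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ob}{\mathcal O}

\begin{document}
\title{Null-control over measurable sets and Rolle's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of the theorems of Apraiz and Escauriaza on null-control from sets of positive measure. They concern time-independent uniformly parabolic equations of two kinds: self-adjoint equations with smooth principal part and bounded potential, both analytic near the control set (as is the boundary, for boundary controls), and one-dimensional equations with bounded measurable coefficients. One inequality, derived from Rolle's theorem, handles both. For the first kind we also quote observability from open sets and elliptic analyticity; the second needs neither.
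\end{abstract}
\maketitle

\section{Introduction}\label{S:1}
An evolution is null-controllable when every initial state can be brought to rest by acting on a given region. For parabolic equations this region can be very small and irregular, and the purpose of this note is to give a simple reason why.

Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary, $\triangle$ a second order elliptic operator on $\Omega$, and $\omega\subset\Omega$. The system
\begin{equation}\label{E:system}
\begin{cases}
\triangle u-\partial_tu=f\chi_\omega, &\text{in}\ \Omega\times(0,T),\\
u=0, &\text{on}\ \partial\Omega\times(0,T),\\
u(0)=u_0, &\text{in}\ \Omega,
\end{cases}
\end{equation}
is null-controllable at time $T$ if there is $N$ such that each $u_0\in L^2(\Omega)$ admits a control $f$ with $\|f\|_{L^2(\omega\times(0,T))}\le N\|u_0\|_{L^2(\Omega)}$ and $u(T)=0$.

For open $\omega$, this property is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. Alessandrini and Escauriaza \cite{AlE} obtained it for measurable coefficients in one dimension. Apraiz and Escauriaza \cite[Theorem 1]{AE} then showed that $\omega$ need not be open.

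\begin{theorem}\label{T:1}
Let $\omega\subset\Omega$ have positive Lebesgue measure. The system \eqref{E:system} is null-controllable at every time $T>0$ in each of the following cases.
\begin{enumerate}
\item[(i)] $n\ge2$ and $\triangle=\nabla\cdot(\mathbf A(x)\nabla\,\cdot\,)+V(x)$, where $\mathbf A$ is symmetric, positive definite and smooth in $\overline\Omega$, $V\in L^\infty(\Omega)$, and $\mathbf A$, $V$ are real-analytic in an open set containing $\omega$.
\item[(ii)] $\Omega=(0,1)$ and $\triangle=\rho^{-1}\left[\partial_x(a\,\partial_x\,\cdot\,)+b\,\partial_x+c\right]$, where $a,b,c,\rho$ are measurable functions of $x$ with $\delta\le a,\rho\le\delta^{-1}$ and $|b|+|c|\le\delta^{-1}$ for some $0<\delta\le1$.
\end{enumerate}
\end{theorem}

They also treated the boundary problem
\begin{equation}\label{E:system2}
\begin{cases}
\triangle u-\partial_tu=0, &\text{in}\ \Omega\times(0,T),\\
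u=g\chi_\gamma, &\text{on}\ \partial\Omega\times(0,T),\\
u(0)=u_0, &\text{in}\ \Omega,
\end{cases}
\end{equation}
where solutions are defined by transposition and one asks for $u(T)=0$ with $\|g\|_{L^2(\gamma\times(0,T))}\le N\|u_0\|_{L^2(\Omega)}$.

\begin{theorem}\label{T:2}
Let $n\ge2$ and let $\gamma\subset\partial\Omega$ have positive surface measure. Let $\triangle=\nabla\cdot(\mathbf A(x)\nabla\,\cdot\,)+V(x)$, with $\mathbf A$ symmetric, positive definite and smooth in $\overline\Omega$ and $V\in L^\infty(\Omega)$. If $\mathbf A$, $V$ and $\partial\Omega$ are real-analytic in a neighborhood of $\gamma$ in $\overline\Omega$, then \eqref{E:system2} is null-controllable at every time $T>0$.
\end{theorem}

The bounds in (ii) and the analyticity of $\partial\Omega$ near $\gamma$ are not displayed in the statements of \cite{AE}. They are assumed in the proofs there, and we need them too.

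The argument in \cite{AE} starts from Vessella's H\"older estimate for analytic functions which are small on a measurable set \cite{V}, proved there by complex interpolation and chains of three-circle inequalities. This gives an inequality for sums of eigenfunctions, which is fed into the iterative construction of \cite{LR}. Case (ii) also requires a stream function, the Ahlfors--Bers representation and Astala's area distortion theorem \cite{As}.

The most direct later proofs that we know for $n\ge2$ are those of \cite{AEWZ,EMZ}. They combine the result for open sets, analyticity, Vessella's estimate and the telescoping series of \cite{Mi,PW}. For a measurable leading coefficient in one dimension, Y.~Zhu \cite{YZ} avoids Astala's theorem but still uses quasiconformal maps. X.~Zhu \cite{XZ} gives a real-variable proof, by comparison of determinants, for $\partial_x^2$ plus a bounded space-time potential; the leading coefficient is constant there. Analyticity can be dispensed with by deeper methods: see Burq and Moyano \cite{BM}, who build on \cite{LM}, and Wang and Zhang \cite{WZ}.

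Here the measurable set is handled, in all cases, by the following inequality.

\begin{theorem}\label{T:3}
Let $k\ge1$, $0<\delta\le1$, and let $\varphi_0,\dots,\varphi_k$ be real absolutely continuous functions on $[0,1]$ such that
\begin{equation}\label{E:chain}
\varphi_j'=p_j\,\varphi_{j+1}\quad\text{a.e., for}\ 0\le j<k,
\end{equation}
with $p_j$ measurable and $\delta\le p_j\le\delta^{-1}$. If $E\subset[0,1]$ has positive measure, then
\begin{equation*}
\|\varphi_0\|_{L^\infty(0,1)}\le\left(\frac{4k^3}{\delta^2|E|}\right)^{k}\sup_E|\varphi_0|+\frac{\|\varphi_k\|_{L^\infty(0,1)}}{\delta^k\,k!}\,.
\end{equation*}
\end{theorem}

Two simplifications result. First, the weights $p_j$ need no regularity. Theorem \ref{T:3} therefore applies to $w,\,aw',\,\triangle w,\,a(\triangle w)',\dots$ just as it does to the derivatives of an analytic function, and case (ii) becomes a matter of calculus and the spectral theorem. Second, the inequality is applied as it stands to the solution at a fixed time, and its last term is absorbed by one weighted supremum in time. The proof does not pass through a H\"older estimate, a three-circle inequality, a quasiconformal map or a splitting into low and high frequencies.

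For $n\ge2$ we keep the outline of \cite{AEWZ,EMZ} and quote two classical facts, neither of which involves measurable sets: observability from open sets and analyticity of solutions to elliptic equations. The proof in \cite{AE} is written out when $\partial\Omega$, $\mathbf A$ and $V$ are analytic everywhere. In that situation Theorem \ref{T:1} needs only the second fact (Remark \ref{R:1}).

The ingredients have clear antecedents. For $p_j\equiv1$, inequalities like Theorem \ref{T:3}, with a better constant, are known consequences of polynomial interpolation \cite{NSV,Y}, and a holomorphic version is a step in \cite[\S3]{AE}. Our proof joins a sublevel set estimate of van der Corput type (see \cite{CCW}), Rolle's theorem for weighted derivatives, as in P\'olya \cite{P}, and an expansion of Abel--Goncharov type. The argument in time is a variant of those in \cite{Mi,PW}. That such arguments tolerate a subquadratic loss in the exponent is also shown in \cite[Proposition 2.2]{WZ}. What we have not seen elsewhere is the weighted inequality and its use to treat rough and analytic coefficients together.

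Section \ref{S:2} deduces Theorems \ref{T:1} and \ref{T:2} from Theorem \ref{T:3}, which is proved in Section \ref{S:3}.

\section{Proof of Theorems \ref{T:1} and \ref{T:2}}\label{S:2}
All functions are real. The letter $N$ denotes constants which may change from line to line and never depend on the function $v$, the time step $\tau$ or the integer $k$ below.

We first normalize the operator. When $n\ge2$, multiplying $u$ by $e^{-\lambda t}$ allows us to assume $V\le0$. When $n=1$ we remove $b$ and $c$ in the spirit of \cite{AlE}. Put $m=\exp\int_0^x b/a$ and $\lambda=\delta^{-2}$, and solve
\begin{equation*}
(ma\phi')'=m(\lambda\rho-c)\phi,\qquad \phi(0)=1,\quad (ma\phi')(0)=0.
\end{equation*}
Since $\lambda\rho-c\ge0$, the Lipschitz function $\phi$ is nondecreasing, so $\phi\ge1$. The substitution $u=e^{\lambda t}\phi\,\widetilde u$ turns \eqref{E:system} into the same system with $a,b,c,\rho,f$ replaced by $ma\phi^2,\,0,\,0,\,m\rho\phi^2,\,e^{-\lambda t}f/\phi$. After decreasing $\delta$, we may thus assume $\triangle=\rho^{-1}\partial_x(a\,\partial_x\,\cdot\,)$.

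Now $\triangle$, with Dirichlet conditions, is self-adjoint and nonpositive in $L^2(\Omega)$, taken with the measure $\rho\,dx$ when $n=1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of this space, and $\Lambda=\sqrt{-\triangle}$. The norm $\|e^{t\triangle}v\|$ is nonincreasing in $t$. Since $y\mu-\tau\mu^2\le y^2/(4\tau)$ for all real $\mu$,
\begin{equation}\label{E:gauss}
\|e^{y\Lambda}e^{\tau\triangle}v\|\le e^{y^2/(4\tau)}\|v\|,\quad\text{for}\ y\in\R,\ \tau>0.
\end{equation}

For interior controls put $\Ob w=w$. For boundary controls put $\Ob w=\mathbf A\nabla w\cdot\nu$ on $\partial\Omega$, with $\nu$ the exterior unit normal. The sets $D\subset B$ in the next lemma lie in $\Omega$ or in $\partial\Omega$ accordingly.

\begin{lemma}\label{L:1}
Assume there is $N\ge1$ such that, for all $v\in L^2(\Omega)$, $0<\tau\le1$ and integers $k\ge1$,
\begin{align}
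\|e^{\tau\triangle}v\|&\le e^{N/\tau}\,\|\Ob e^{t\triangle}v\|_{L^2(B\times(0,\tau))},\label{E:open}\\
\|\Ob e^{\tau\triangle}v\|_{L^2(B)}&\le e^{Nk^{4/3}}\|\Ob e^{\tau\triangle}v\|_{L^2(D)}+e^{N/\tau-k}\|v\|.\label{E:key}
\end{align}
Then the system is null-controllable at every time $T>0$ with controls acting over $D$.
\end{lemma}

\begin{proof}
We may assume $T\le\frac14$, since a null-control can be extended by zero. Put $z(t)=e^{t\triangle}v$ and $I=\|\Ob z\|_{L^2(D\times(0,T))}$, and let $0<2\tau<t\le T$. Apply \eqref{E:open} to $z(t-\tau)$, and then \eqref{E:key} to $z(s-\tau)$ for each $s\in(t-\tau,t)$. As $\|z(s-\tau)\|\le\|z(t-2\tau)\|$, we get
\begin{equation}\label{E:step}
\|z(t)\|\le e^{N/\tau+Nk^{4/3}}I+e^{2N/\tau-k}\|z(t-2\tau)\|.
\end{equation}
Choose $\tau=t^2$ and $k=\lceil(2N+97)/t^2\rceil$, and set $\Phi(t)=e^{-1/t^3}\|z(t)\|$. Since $t-2\tau\ge t/2$, the mean value theorem gives $(t-2\tau)^{-3}-t^{-3}\le96/t^2$. Hence \eqref{E:step} implies
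\begin{equation*}
\Phi(t)\le\exp\left(Ct^{-8/3}-t^{-3}\right)I+\tfrac12\,\Phi(t-2t^2),\quad\text{for}\ 0<t\le T,
\end{equation*}
with $C=C(N)$. The coefficient of $I$ is at most some $C'=C'(N)$, and $\Phi$ is bounded. Taking the supremum over $(0,T]$ gives $\sup\Phi\le2C'I$, and so
\begin{equation}\label{E:obs}
\|e^{T\triangle}v\|\le2C'e^{1/T^3}\|\Ob e^{t\triangle}v\|_{L^2(D\times(0,T))}.
\end{equation}

The rest is the usual duality. For $v\in H^1_0(\Omega)$, a solution with control supported in $D$ satisfies
\begin{equation*}
\langle u(T),v\rangle=\langle u_0,e^{T\triangle}v\rangle-\int_0^T\!\!\int_DG\;\Ob e^{(T-t)\triangle}v,
\end{equation*}
where $G=f$ in case (i), $G=\rho f$ in case (ii) and $G=g$ for \eqref{E:system2}. By \eqref{E:obs}, the map $\Ob e^{(T-t)\triangle}v\mapsto\langle u_0,e^{T\triangle}v\rangle$ is a well defined linear functional on a subspace of $L^2(D\times(0,T))$, of norm at most $2C'e^{1/T^3}\|u_0\|$. Its Riesz representative $G$ gives $u(T)=0$.
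\end{proof}

To pass from suprema to $L^2$ norms we use Chebyshev's inequality: if $0<|D|<\infty$ and $w\in L^2(D)$, then
\begin{equation}\label{E:cheb}
F=\left\{x\in D:|w(x)|\le(2/|D|)^{\frac12}\|w\|_{L^2(D)}\right\}\quad\text{satisfies}\quad|F|\ge|D|/2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:1}, case (ii)]
We apply Lemma \ref{L:1} with $B=(0,1)$ and $D=\omega$. Inequality \eqref{E:open} holds because $\|e^{t\triangle}v\|$ is nonincreasing. To prove \eqref{E:key}, let $w=e^{\tau\triangle}v$ and
\begin{equation*}
\varphi_{2j}=\triangle^jw,\qquad\varphi_{2j+1}=a\,(\triangle^jw)'.
\end{equation*}
These functions are absolutely continuous, since $w$ is in the domain of every power of $\triangle$. They satisfy \eqref{E:chain} with $p_{2j}=1/a$ and $p_{2j+1}=\rho$. Moreover,
\begin{equation*}
\int_0^1\rho\,\varphi_{2j}^2\,dx=\|\Lambda^{2j}w\|^2,\qquad\int_0^1a^{-1}\varphi_{2j+1}^2\,dx=\|\Lambda^{2j+1}w\|^2,
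\end{equation*}
the second identity by integration by parts. Let $R=e/\delta$. For $\mu\ge0$, both $\mu^k$ and $\mu^{k+1}$ are at most $k!\,R^{-k}e^{(R+1)\mu}$. Therefore \eqref{E:gauss}, with $y=R+1$, gives
\begin{equation*}
\|\varphi_k\|_{L^\infty}\le\|\varphi_k\|_{L^1}+\|\varphi_k'\|_{L^1}\le N\left(\|\Lambda^kw\|+\|\Lambda^{k+1}w\|\right)\le\delta^kk!\,e^{N/\tau-k}\|v\|.
\end{equation*}
Theorem \ref{T:3}, with $E$ equal to the set $F$ in \eqref{E:cheb}, now shows that
\begin{equation*}
\|w\|_{L^\infty(0,1)}\le(Nk^3)^k\|w\|_{L^2(\omega)}+e^{N/\tau-k}\|v\|.
\end{equation*}
This implies \eqref{E:key}, because $\log k\le3k^{1/3}$.
\end{proof}

From now on $n\ge2$, $\mathbf A$ is symmetric, positive definite and smooth in $\overline\Omega$, and $V$ is bounded. We state the two classical results that we use. The first is observability from open sets, a consequence of the global Carleman estimates of \cite[Chapter I]{FI}; see also \cite{FZ} for the dependence on the length of the time interval.

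\begin{theorem}\label{T:4}
Let $B$ be a nonempty open subset of $\Omega$, with $\Ob w=w$, or a nonempty relatively open subset of $\partial\Omega$, with $\Ob w=\mathbf A\nabla w\cdot\nu$. Then there is $N$ such that \eqref{E:open} holds for all $v\in L^2(\Omega)$ and $0<\tau\le1$.
\end{theorem}

The second is analytic regularity for elliptic equations \cite{MN}, \cite[Chapter 5]{Mo}.

\begin{theorem}\label{T:5}
Let $\mathbf A$ and $V$ be real-analytic near $x_0\in\overline\Omega$. If $x_0\in\partial\Omega$, let $\partial\Omega$ also be real-analytic near $x_0$. Then there are $r,N_0>0$ such that every $H^1$ solution of $\triangle U+\partial_y^2U=0$ in $\Omega\times(-1,1)$ which vanishes on $\partial\Omega\times(-1,1)$ satisfies
\begin{equation*}
|\partial_x^\alpha U(x,0)|\le N_0^{|\alpha|+1}|\alpha|!\,\|U\|_{L^2(\Omega\times(-1,1))},\quad\text{for}\ x\in B_r(x_0)\cap\overline\Omega,\ \alpha\in\N^n.
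\end{equation*}
\end{theorem}

Following \cite{LR,AE}, we add a variable: Theorem \ref{T:5} applies to $U=e^{y\Lambda}w$, where $w=e^{\tau\triangle}v$ and $0<\tau\le1$. Together with \eqref{E:gauss}, it gives
\begin{equation}\label{E:analytic}
|\partial^\alpha w|\le e^{N/\tau}N_0^{|\alpha|}|\alpha|!\,\|v\|,\quad\text{in}\ B_r(x_0)\cap\overline\Omega.
\end{equation}
To use this bound we restrict $w$ to segments, as is done in \cite[\S3]{AE}.

\begin{lemma}\label{L:2}
Let $B\subset\R^d$, $d\ge1$, be a ball of diameter $\ell$ and let $D\subset B$ have positive measure. There is $N=N(d,\ell,|D|)$ such that, for $w\in C^\infty(\overline B)$ and $k\ge1$,
\begin{equation*}
\|w\|_{L^\infty(B)}\le(Nk^3)^k\|w\|_{L^2(D)}+\frac{(d\ell)^k}{k!}\max_{|\alpha|=k}\|\partial^\alpha w\|_{L^\infty(B)}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $x\in B$ and let $F$ be as in \eqref{E:cheb}. Computing $|F|$ in polar coordinates about $x$, we find $q\in\partial B$ such that $E=\{s\in[0,1]:x+s(q-x)\in F\}$ has measure at least $|F|/(|S^{d-1}|\,\ell^d)$. Apply Theorem \ref{T:3}, with $\delta=1$, to $\varphi_0(s)=w(x+s(q-x))$ and its derivatives. The claim follows, since $\varphi_0(0)=w(x)$ and $|\varphi_0^{(k)}|\le(d\ell)^k\max_{|\alpha|=k}\|\partial^\alpha w\|_{L^\infty(B)}$.
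\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1}, case (i)]
Let $x_0\in\omega$ be a density point of $\omega$. Take an open ball $B$ centered at $x_0$, with $\overline B\subset\Omega\cap B_r(x_0)$ and diameter $\ell\le1/(enN_0)$, and put $D=\omega\cap B$. By \eqref{E:analytic}, the last term in Lemma \ref{L:2} is at most $e^{N/\tau-k}\|v\|$ when $w=e^{\tau\triangle}v$. This proves \eqref{E:key}. Theorem \ref{T:4} gives \eqref{E:open}, and Lemma \ref{L:1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:2}]
Let $x_0\in\gamma$ be a density point of $\gamma$. Let $\psi$ be an analytic graph parametrization of $\partial\Omega$ near $x_0$, defined near $0\in\R^{n-1}$, with $\psi(0)=x_0$. For $w=e^{\tau\triangle}v$, the function $(\Ob w)\circ\psi$ is a sum of the functions $(\partial_iw)\circ\psi$ multiplied by fixed analytic functions. Hence it obeys bounds of the form \eqref{E:analytic}, with new constants $N$ and $N_0$, in a fixed neighborhood of $0$.

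Take an open ball $B'$ centered at $0$, with closure in that neighborhood and diameter at most $1/(enN_0)$. Put $B=\psi(B')$ and $D=\gamma\cap B$. Surface measure on $B$ is comparable to Lebesgue measure on $B'$, so Lemma \ref{L:2} for $(\Ob w)\circ\psi$ and $\psi^{-1}(D)\subset B'$ gives \eqref{E:key}. Theorem \ref{T:4} and Lemma \ref{L:1} finish the proof.
\end{proof}

\begin{remark}\label{R:1}
If $\partial\Omega$ is analytic and $\mathbf A$, $V$ are analytic in all of $\overline\Omega$, case (i) does not need Theorem \ref{T:4}. By \eqref{E:analytic} and compactness, $w=e^{\tau\triangle}v$ then extends to a fixed neighborhood of $\overline\Omega$, with bounds of the same form. Cover $\overline\Omega$ by small open balls $B^0,\dots,B^L$, repetitions allowed, with $|\omega\cap B^0|>0$ and each ball meeting the previous one. Lemma \ref{L:2} gives
\begin{equation*}
\|w\|_{L^2(B^i)}\le(Nk^3)^k\|w\|_{L^2(B^{i-1})}+e^{N/\tau-k}\|v\|,\quad\text{for}\ 0\le i\le L,
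\end{equation*}
where $B^{-1}=\omega$. By induction on $i$, for all $k\ge1$,
\begin{equation*}
\|w\|_{L^2(B^i)}\le e^{C_ik\log^{i+1}(2k)}\|w\|_{L^2(\omega)}+(i+1)e^{N/\tau-k}\|v\|.
\end{equation*}
For the inductive step, use the bound on $B^{i-1}$ with $k+\lceil k\log(Nk^3)\rceil$ in place of $k$. Summing over $i$ proves \eqref{E:key} with $B=\Omega$ and $D=\omega$. For this $B$, \eqref{E:open} holds because $\|e^{t\triangle}v\|$ is nonincreasing.
\end{remark}

\begin{remark}\label{R:2}
For $T\le1$, the proof bounds the cost of the control by $Ne^{1/T^3}$. In case (ii), $N$ depends only on $\delta$ and $|\omega|$. Theorems \ref{T:1} and \ref{T:2} assert no rate as $T\to0$, and ours is weaker than the rate $e^{N/T}$ found for the heat equation in \cite{AEWZ}. We also do not reprove the H\"older estimate or the spectral inequalities which serve as intermediate steps in \cite{AE}.
\end{remark}

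\section{Proof of Theorem \ref{T:3}}\label{S:3}
We first show that $\varphi_0$ is rarely small on an interval where some $\varphi_j$ is large.

\begin{lemma}\label{L:3}
Let $\varphi_0,\dots,\varphi_k$ be as in Theorem \ref{T:3}, $0\le j\le k$ and $\e,K>0$. If $|\varphi_j|>K^j\e$ throughout an interval $J\subset[0,1]$, then
\begin{equation*}
|\{x\in J:|\varphi_0(x)|\le\e\}|\le\frac{2j^2}{\delta K}\,.
\end{equation*}
\end{lemma}

\begin{proof}
The set in question is empty if $j=0$. Otherwise it is covered by the sets
\begin{equation*}
S_i=\{x\in J:|\varphi_i(x)|\le K^i\e,\ |\varphi_{i+1}(x)|>K^{i+1}\e\},\quad0\le i<j.
\end{equation*}
Rolle's theorem holds for \eqref{E:chain}: between two zeros of $\varphi_i$ the integral of $p_i\varphi_{i+1}$ vanishes, so $\varphi_{i+1}$ has a zero strictly between them. As $\varphi_j$ has no zeros in $J$, each $\varphi_{i+1}$ with $0\le i<j$ has at most $j-1$ zeros there. Thus $J$ splits into at most $j$ intervals on which $\varphi_i$ is monotone. On each of them, the integral of $|\varphi_i'|$ over $\{|\varphi_i|\le K^i\e\}$ is at most $2K^i\e$. Therefore
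\begin{equation*}
\delta K^{i+1}\e\,|S_i|\le\int_{S_i}|\varphi_i'|\,dx\le2jK^i\e .
\end{equation*}
So $|S_i|\le2j/(\delta K)$, and we sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:3}]
Fix $x\in[0,1]$ and $\e>\sup_E|\varphi_0|$, and let $K=4k^3/(\delta|E|)$. At least half of $E$ lies on one side of $x$. We may assume it is the left side, because the functions $(-1)^j\varphi_j(1-\cdot)$ satisfy the same hypotheses.

Going from $x$ to the left, choose consecutive intervals $J_0,\dots,J_{k-1}$ with
\begin{equation*}
|E\cap J_j|=\frac{|E|}{2k}=\frac{2k^2}{\delta K}>\frac{2j^2}{\delta K}\,.
\end{equation*}
By Lemma \ref{L:3}, there is $x_j\in J_j$ with $|\varphi_j(x_j)|\le K^j\e$. Thus $x\ge x_0\ge\dots\ge x_{k-1}\ge0$, and \eqref{E:chain} gives
\begin{equation*}
|\varphi_j(t)|\le K^j\e+\delta^{-1}\int_{x_j}^t|\varphi_{j+1}(s)|\,ds,\quad\text{for}\ x_j\le t\le1,\ 0\le j<k.
\end{equation*}
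Since $x_j\ge x_{j+1}$, each of these inequalities can be inserted in the preceding one. Starting with $j=0$ and $t=x$, the resulting $j$-fold integrals are taken over subsets of the simplex $1\ge s_1\ge\dots\ge s_j\ge0$, whose volume is $1/j!$. Hence
\begin{equation*}
|\varphi_0(x)|\le\e\sum_{j=0}^{k-1}\frac{(K/\delta)^j}{j!}+\frac{\|\varphi_k\|_{L^\infty(0,1)}}{\delta^k\,k!}\,.
\end{equation*}
The sum is at most $(K/\delta)^k$, because $K/\delta\ge2$. Letting $\e$ decrease to $\sup_E|\varphi_0|$ completes the proof.
\end{proof}

\end{document}
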